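\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Event-triggered collocated control of dissipative infinite-dimensional systems: a two-step dwell time without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a maximal dissipative, possibly nonlinear, system on a Hilbert space with a bounded input operator. The feedback is collocated, need not be compact, and acts through the Lipschitz gradient of a strongly convex function. For initial states in the domain of the generator, we construct a model-based triggering rule that updates the input at most twice in any time window of length $\tau$ and keeps the state within $O(\tau)$ of the continuous-time closed-loop trajectory for all times. The admissible range of $\tau$ is explicit and depends neither on the generator nor on the initial state. If all continuous-time trajectories converge to zero, so do the sampled ones. When the continuous-time loop is exponentially stable, a second rule achieves convergence with two updates per window, without prediction or strong convexity. The number two is optimal: for a transport equation in our class, no sampling sequence with a positive dwell time makes a nonzero compactly supported initial state converge to zero.
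\end{abstract}

\section{Introduction}

Event-triggered control implements a given feedback by holding its last sampled value until a triggering condition asks for a new one. Such a scheme has to preserve stability, and it has to limit the rate of updates. For ordinary differential equations, Tabuada \cite{Tab07} obtained both properties from input-to-state stability and Lipschitz assumptions. The update rate is limited there by a \emph{dwell time}: the sampling instants satisfy $t_{k+1}-t_k\ge\tau>0$.

In infinite dimensions, general results of this kind rely on compactness. Logemann, Rebarber and Townley \cite{LRT03} proved that an exponentially stabilizing compact feedback survives fast periodic sampling when the input operator is bounded or the semigroup is analytic. Wakaiki and Sano \cite{WaS20,WaS22} designed event- and self-triggered implementations of compact feedbacks. Katz and Mironchenko \cite{KaM25}, whose paper is our starting point, treated a compact feedback followed by a globally Lipschitz nonlinearity with a small sector bound. They enforce the dwell time by the waiting period of Selivanov and Fridman \cite{SeF16}. For Riesz-spectral systems, conditions under which periodic sampling preserves strong or polynomial stability are given in \cite{Wak21,Wak23}.

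Katz and Mironchenko point out, on the basis of Gibson's theorem \cite{Gib80}, that compactness restricts the scope of event-triggered control. Indeed, it excludes the usual distributed damping of wave, beam and Schr\"odinger equations. Such damping was implemented by event-triggering in \cite{KBT22}. Baudouin and Ervedoza \cite{BaE25} did this for all skew-adjoint generators with a bounded, exponentially stabilizing feedback. They retain exponential decay and exclude Zeno behavior, but their lower bound on the inter-event times depends on the initial state and decreases exponentially with the time horizon \cite[Remark 6]{BaE25}. Baloul et al.\ \cite{BBE26} treat general generators. They obtain a dwell time when the monitored part of the dynamics has a bounded generator, and they exhibit a system for which no rule combines bounded trajectories with a dwell time independent of the initial state \cite[Theorems 1.6 and 1.7]{BBE26}. Periodic sampling also fails to stabilize a beam exponentially \cite{FXZ25}.

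This leaves the following question. Can a non-compact feedback be implemented by sampling and holding, with a bound on the update rate that is valid in every time window and does not depend on the initial state?

\smallskip
\textbf{Contribution.}
We answer this question for maximal dissipative, possibly nonlinear, plants with a bounded input operator $B$ and the collocated feedback $F=-B^*$. The feedback acts through an $L$-Lipschitz gradient $f$ of a convex function, and initial states lie in the domain of the generator. The dwell time has to be replaced by the \emph{two-step dwell time}
\[
t_{k+2}-t_k\ge\tau .
\]
\begin{itemize}
\item Our main result is Theorem~\ref{thm:main}. If $f$ is strongly monotone with constant $m$, then every $\tau\le m/(50L^2\|B\|^2)$ is achieved by a rule that predicts the output over a horizon $2\tau$. The trajectory stays within $O(\tau)$ of the continuous-time one on all of $\R_+$, and it converges to zero whenever all continuous-time trajectories do. No compactness, spectral condition or small sector bound is needed.
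\item If the continuous-time loop is exponentially stable, Theorem~\ref{thm:causal} gives convergence and a finite quadratic cost with a two-step dwell time. It requires neither prediction nor strong monotonicity.
\item Theorem~\ref{thm:neg} shows that an ordinary dwell time cannot be achieved in this class, even if it may depend on the initial state. It also shows that the gradient structure cannot be dropped: after an arbitrarily small skew perturbation of $f$, no fixed number of updates per window suffices in our example.
\end{itemize}
We do not obtain exponential decay. By Proposition~\ref{prop:rate}, it is in general incompatible with such a bound on the update rate. Our results do not contain those for compact feedback, which allow unstable plants.

The proofs follow the speed $\|\dot x\|$ across updates. This quantity was used in \cite[Proposition 4]{BaE25}, where it is allowed to grow exponentially. Our observation is that an update \emph{reduces} the speed if it takes place while the sampling error crosses a steeply rising threshold. The reduction gained at one early update pays for a subsequent period without updates.

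\smallskip
\textbf{Notation.}
We write $\N=\{1,2,\dots\}$ and $\R_+=[0,\infty)$. Hilbert spaces are real, and all norms are denoted by $\|\cdot\|$. The bounded linear operators from $U$ to $H$ form the space $\mathcal B(U,H)$. A possibly multivalued operator $A$ on $H$ is \emph{dissipative} if $\ip{a-a'}{x-x'}\le0$ for all $a\in Ax$ and $a'\in Ax'$. It is \emph{maximal dissipative} if it has no proper dissipative extension. The left derivative of a function $\Theta$ is denoted by $\Theta'_-$.

\section{Problem formulation}

Let $H$ and $U$ be Hilbert spaces and $0\ne B\in\mathcal B(U,H)$. We study the system
\begin{equation}\label{eq:sys}
\dot x(t)\in Ax(t)+Bf(u(t)),\qquad x(0)=x_0\in\dom(A),
\end{equation}
with the feedback operator $F:=-B^*$.

\begin{assumption}\label{as:A}
The operator $A$ is maximal dissipative and $0\in A0$.
\end{assumption}

The generator of any linear contraction semigroup satisfies this assumption, and \eqref{eq:sys} is then an equation.

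\begin{assumption}\label{as:f}
We have $f=\nabla\Phi$ for a convex $C^1$ function $\Phi:U\to\R$. The map $f$ is globally Lipschitz with constant $L>0$, and $f(0)=0$.
\end{assumption}

We fix $m\in[0,L]$ such that $\ip{f(y)-f(u)}{y-u}\ge m\|y-u\|^2$ for all $y,u\in U$, and we set
\[
\kappa:=L\|B\|^2 .
\]
Sampling errors will be measured by the Bregman divergence
\[
D(y,u):=\Phi(y)-\Phi(u)-\ip{f(u)}{y-u},
\]
which equals $\frac12\|y-u\|^2$ for $f=\id$. It satisfies the standard inequalities (see \cite[Chapter 18]{BaC17})
\begin{equation}\label{eq:breg}
\frac m2\|y-u\|^2\le D(y,u)\le\frac L2\|y-u\|^2,\qquad \|f(y)-f(u)\|^2\le 2L\,D(y,u).
\end{equation}
The first two follow by integration along a segment. For the last one, put $e=f(y)-f(u)$ and note that $0\le D(y-e/L,u)\le D(y,u)-\|e\|^2/(2L)$.

We use two facts from \cite[Lemme 2.4 and Th\'eor\`eme 3.1]{Bre73}. First, the sum of a maximal dissipative operator and an everywhere defined Lipschitz dissipative map is maximal dissipative. Second, if $\mathcal A$ is maximal dissipative and $x\in\dom(\mathcal A)$, there is a unique Lipschitz function $\phi:\R_+\to\dom(\mathcal A)$ with $\phi(0)=x$ and $\dot\phi\in\mathcal A\phi$ almost everywhere. Its Lipschitz constant is at most $\min\{\|a\|:a\in\mathcal Ax\}$.

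The map $x\mapsto Bf(Fx)$ is Lipschitz and dissipative. Hence the continuous-time closed loop
\begin{equation}\label{eq:cont}
\dot x(t)\in Ax(t)+Bf(Fx(t))
\end{equation}
defines a semigroup of contractions $S(t)$ on $\dom(A)$, with $S(t)0=0$. For $x\in\dom(A)$, let $\phi(\cdot,x)$ be the solution of \eqref{eq:sys} that starts at $x$ with the constant input $Fx$. Define
\[
v(x):=\min\{\|a+Bf(Fx)\|:a\in Ax\},\qquad d(s,x):=D(F\phi(s,x),Fx).
\]
We call $v(x)$ the \emph{speed} at $x$. For linear $A$, the quantity $\|x\|+v(x)$ is comparable to the graph norm. Since $\phi(\cdot,x)$ is $v(x)$-Lipschitz,
\begin{equation}\label{eq:quad}
0\le d(s,x)\le\tfrac12\kappa\,v(x)^2s^2 .
\end{equation}

A \emph{schedule} is a sequence $0=t_0<t_1<\dots$ that either tends to infinity or is finite. In the latter case all subsequent $t_k$ are set to $\infty$. The sampled-data controller is
\begin{equation}\label{eq:zoh}
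u(t)=Fx(t_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
We call $[t_k,t_{k+1})$ the $k$th \emph{step}, and we write $x_k:=x(t_k)$ and $\delta_k:=t_{k+1}-t_k$. On the $k$th step $x(t)=\phi(t-t_k,x_k)$, and the \emph{sampling error} is
\[
\varepsilon(t):=D(Fx(t),u(t))=d(t-t_k,x_k).
\]
The controller is always \eqref{eq:zoh}. Only the schedule is to be designed.

\begin{definition}
Let $n\in\N$ and $\tau>0$. A schedule has the \emph{$n$-step dwell time} $\tau$ if $t_{k+n}\ge t_k+\tau$ whenever $t_k<\infty$. Equivalently, every interval $[t,t+\tau)$ contains at most $n$ updates.
\end{definition}

The case $n=1$ is the usual dwell time. A schedule with an average dwell time in the sense of \cite{HeM99} has an $n$-step dwell time for some $n$.

\section{Limits of sampled-data stabilization of \eqref{eq:sys}}

We first determine what cannot be achieved. Let $H=U=L_2(\R;\mathbb C)$, regarded as a real Hilbert space. Let $A=\partial_\zeta$ with domain $H^1(\R;\mathbb C)$, let $B=\id$, and let $f(u)=(1-i\beta)u$ with $\beta\ge0$. Then \eqref{eq:sys}, \eqref{eq:zoh} is the transport equation
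\begin{equation}\label{eq:transport}
\partial_tx(t,\zeta)=\partial_\zeta x(t,\zeta)-(1-i\beta)\,x(t_k,\zeta),\qquad t\in[t_k,t_{k+1}).
\end{equation}
With continuous-time feedback, the norm of every solution equals $e^{-t}\|x_0\|$. For $\beta=0$, Assumptions~\ref{as:A} and~\ref{as:f} hold with $m=L=1$. For $\beta>0$, the map $f$ is strongly monotone and satisfies the sector condition $\|f(u)-u\|\le\beta\|u\|$, but it is not a gradient.

Let $\hat x$ be the unitary Fourier transform of $x$ in $\zeta$. Solving \eqref{eq:transport} on one step gives
\begin{equation}\label{eq:mult}
\hat x(t_k+\delta,\omega)=e^{i\omega\delta}r(\omega,\delta)\,\hat x(t_k,\omega),\qquad
r(\omega,\delta):=1-(1-i\beta)\frac{1-e^{-i\omega\delta}}{i\omega}.
\end{equation}
The next proof averages $\ln|r|$ over a band of frequencies, in the spirit of Bode's sensitivity integral \cite{Bod45}.

\begin{theorem}\label{thm:neg}
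Consider \eqref{eq:transport} in either of the following cases:
\begin{enumerate}
\item[(a)] $\beta=0$ and $n=1$;
\item[(b)] $\beta>0$ and $n\in\N$ is arbitrary.
\end{enumerate}
Let $\tau>0$, and let $x_0\in\dom(A)$ be nonzero and compactly supported. Then there are $c_0,c>0$ such that every schedule with the $n$-step dwell time $\tau$ gives
\begin{equation}\label{eq:growth}
\|x(t_k)\|\ge c_0e^{ck}\qquad\text{whenever }t_k<\infty .
\end{equation}
For no such schedule, finite or infinite, does $x(t)$ converge to zero.
\end{theorem}

\begin{proof}
Put $R_0:=4(1+\beta)$, so that $|r(\omega,\delta)-1|\le\frac12$ for $\omega\ge R_0$. We shall find a weight $\psi:\R\to[0,1]$ with compact support in $[R_0,\infty)$, and a number $\gamma>0$, such that the bounded function
\[
I(\delta):=\int\psi(\omega)\ln|r(\omega,\delta)|\dd\omega
\]
satisfies
\begin{equation}\label{eq:block}
I(s_1)+\dots+I(s_n)\ge\gamma\qquad\text{whenever } s_j>0 \text{ and } s_1+\dots+s_n\ge\tau .
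\end{equation}

In case (a), expansion of the logarithm gives, uniformly in $\delta$,
\[
\ln|r(\omega,\delta)|=\frac1{2\omega^2}-\frac{\sin\omega\delta}{\omega}+\frac{\cos2\omega\delta-2\cos\omega\delta}{2\omega^2}+O(\omega^{-3}).
\]
Take a nonzero smooth $\psi_0:\R\to[0,1]$ supported in $(1,2)$, and let $\psi(\omega)=\psi_0(\omega/R)$ with $R\ge R_0$. For $j=1,2$, the second derivative of $\psi(\omega)\omega^{-j}$ has $L_1$ norm $O(R^{-j-1})$. Two integrations by parts therefore show that each oscillating term contributes $O(R^{-2})$ to $I(\delta)$, uniformly in $\delta\ge\tau$. The remainder also contributes $O(R^{-2})$. Hence
\[
I(\delta)=\frac1{2R}\int\psi_0(s)s^{-2}\dd s+O(R^{-2}),\qquad\delta\ge\tau,
\]
and \eqref{eq:block} holds for large $R$.

In case (b), we have, uniformly in $\delta$,
\[
\ln|r(\omega,\delta)|=\frac{\beta(1-\cos\omega\delta)-\sin\omega\delta}{\omega}+O(\omega^{-2}).
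\]
Let $\psi$ be the indicator function of $[R_0,R]$. The sine integral is bounded, so there is a constant $C$, independent of $R$ and $\delta$, with
\[
I(\delta)\ge\beta\int_{R_0}^R\frac{1-\cos\omega\delta}{\omega}\dd\omega-C\ge-C .
\]
Integration by parts shows that the last integral is at least $\ln(R/R_0)-2/(R_0\delta)$. One of the numbers $s_j$ in \eqref{eq:block} is at least $\tau/n$. The sum in \eqref{eq:block} is thus at least $\beta\ln(R/R_0)-2\beta n/(R_0\tau)-nC$, which is positive for large $R$.

In both cases, put $Z:=\int\psi\dd\omega>0$. The function $\hat x_0$ is entire and not identically zero, so $\ln|\hat x_0|$ is locally integrable. By \eqref{eq:mult} and Jensen's inequality,
\[
\|x(t_k)\|^2\ge\int\psi\,|\hat x(t_k,\omega)|^2\dd\omega
\ge Z\exp\Big(\frac2Z\int\psi\ln|\hat x_0|\dd\omega+\frac2Z\sum_{j<k}I(\delta_j)\Big).
\]
By \eqref{eq:block}, the sum is at least $\gamma\lfloor k/n\rfloor-n\sup|I|$. This proves \eqref{eq:growth}.

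Finally, suppose that $t_K$ is the last update, and let $t\ge t_K+\tau$. Appending $t$ to the schedule preserves the $n$-step dwell time and does not change $x(t)$. Hence $\|x(t)\|\ge c_0$.
\end{proof}

The schedule in Theorem~\ref{thm:neg} may be chosen with full knowledge of $x_0$. Thus every mechanism that imposes a fixed waiting period after each update fails for \eqref{eq:transport}, however short that period is. The next proposition limits what can be expected when $\beta=0$ and $n\ge2$.

\begin{prop}\label{prop:rate}
Consider \eqref{eq:transport} with $\beta=0$. For all $n\in\N$ and $\tau,t>0$ there is a nonzero $x_0\in\dom(A)$ such that every schedule with the $n$-step dwell time $\tau$ gives
\[
\|x(t)\|\ge\frac12\|x_0\|\ge\frac{v(x_0)}{24\,n(1+t/\tau)} .
\]
If $t=2$ and $\tau\le1$, then also $\|x(2)-S(2)x_0\|\ge\tau v(x_0)/(108n)$.
\end{prop}

\begin{proof}
There are at most $\Lambda:=n(1+t/\tau)$ updates in $[0,t]$. Let $\hat x_0$ be supported in $[4\Lambda,8\Lambda]$. Then $v(x_0)\le12\Lambda\|x_0\|$. On this band $|r|\ge1-1/(2\Lambda)$, so a product of at most $\Lambda$ such factors is at least $\frac12$. This proves the first claim. The second follows from $\frac12-e^{-2}>\frac13$ and $\Lambda\le3n/\tau$.
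\end{proof}

\section{Event-based stabilization of \eqref{eq:sys}}

Throughout this section, Assumptions~\ref{as:A} and~\ref{as:f} hold.

\subsection{Sampling error and speed}

We first bound the distance to the continuous-time trajectory by the integral of the sampling error.

\begin{prop}\label{prop:comp}
For every schedule and all $0\le s\le t$, the solution of \eqref{eq:sys}, \eqref{eq:zoh} satisfies
\begin{equation}\label{eq:comp}
\|x(t)-S(t-s)x(s)\|^2\le2\int_s^t\varepsilon(\rho)\dd\rho .
\end{equation}
\end{prop}

\begin{proof}
Put $\tilde x(t)=S(t-s)x(s)$, $y=Fx$ and $\tilde y=F\tilde x$. Since $A$ is dissipative and $F=-B^*$, we have almost everywhere
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|x-\tilde x\|^2\le-\ip{f(u)-f(\tilde y)}{y-\tilde y}
=D(y,u)-D(y,\tilde y)-D(\tilde y,u)\le\varepsilon .
\]
The equality is the three-point identity of \cite{ChT93}, which follows by expanding the definition of $D$. Integration gives \eqref{eq:comp}.
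\end{proof}

The following assumption is used only where it is explicitly invoked.

\begin{assumption}\label{as:exp}
There are $N\ge1$ and $\xi>0$ such that $\|S(t)x\|\le Ne^{-\xi t}\|x\|$ for all $x\in\dom(A)$ and $t\ge0$. In this case we set $T:=\max\{1/\kappa,\ \ln(2N)/\xi\}$.
\end{assumption}

\begin{corollary}\label{cor:L2}
Let Assumption~\ref{as:exp} hold. Fix a schedule and $t_*\in\R_+$. For integers $0\le j\le t_*/T$, put $I_j:=[jT,(j+1)T]\cap[0,t_*]$. Then
\begin{equation}\label{eq:L2}
\sum_j\max_{t\in I_j}\|x(t)\|^2\le4\|x_0\|^2+20\int_0^{t_*}\varepsilon(t)\dd t .
\end{equation}
\end{corollary}

\begin{proof}
Put $b_j=\|x(jT)\|^2$ and $J_j=\int_{I_j}\varepsilon\dd t$. Since $Ne^{-\xi T}\le\frac12$, estimate \eqref{eq:comp} gives $b_{j+1}\le\frac12b_j+4J_j$ whenever $(j+1)T\le t_*$. Hence $\sum b_j\le2\|x_0\|^2+8\sum J_j$. Since $\|S(t)x\|\le\|x\|$, estimate \eqref{eq:comp} also gives $\max_{I_j}\|x\|^2\le2b_j+4J_j$. Summation proves \eqref{eq:L2}.
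\end{proof}

The next proposition is the basis of both mechanisms. It bounds the change of speed at an update in terms of the threshold that triggered it.

\begin{prop}\label{prop:update}
Let $x\in\dom(A)$ and $\delta>0$. Let $\Theta:[0,\delta]\to\R$ have a left derivative at $\delta$. Suppose that $d(s,x)\le\Theta(s)$ on $[0,\delta]$, with equality at $s=\delta$. Then $x^+:=\phi(\delta,x)$ satisfies
\begin{equation}\label{eq:update}
v(x^+)^2\le v(x)^2-2\Theta'_-(\delta)+2\kappa\,\Theta(\delta).
\end{equation}
\end{prop}

\begin{proof}
Write $\phi(s)=\phi(s,x)$, $w=Bf(Fx)$ and $e=f(Fx^+)-f(Fx)$. The quotients $z_h:=(x^+-\phi(\delta-h))/h$ have norm at most $v(x)$. Along some sequence $h\downarrow0$ they converge weakly to a vector $z$ with $\|z\|\le v(x)$.

Let $p\in\dom(A)$ and $a\in Ap$. By dissipativity, $\langle\dot\phi(s)-w-a,\phi(s)-p\rangle\le0$ for almost every $s$. We average this inequality over $[\delta-h,\delta]$. On that interval $\dot\phi$ is bounded and $\phi(s)=x^++O(h)$. In the limit we obtain
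\[
\ip{z-w-a}{x^+-p}\le0 .
\]
Maximality of $A$ yields $z-w\in Ax^+$. Hence $z+Be\in Ax^++Bf(Fx^+)$, and
\begin{equation}\label{eq:jump}
v(x^+)^2\le\|z+Be\|^2\le v(x)^2+2\ip{z}{Be}+\|Be\|^2 .
\end{equation}

By \eqref{eq:breg}, we have $\|Be\|^2\le2\kappa\,d(\delta,x)=2\kappa\,\Theta(\delta)$. Next, the function $D(\cdot,Fx)$ is convex and has gradient $e$ at $Fx^+$. Therefore
\[
h\ip{z_h}{Be}=\ip{F\phi(\delta-h)-Fx^+}{e}\le d(\delta-h,x)-d(\delta,x)\le\Theta(\delta-h)-\Theta(\delta).
\]
Dividing by $h$ and passing to the limit gives $\ip z{Be}\le-\Theta'_-(\delta)$. Inserting both bounds in \eqref{eq:jump} proves \eqref{eq:update}.
\end{proof}

Both of our event-triggered (ET) mechanisms have the form
\begin{equation}\label{eq:ET}
t_{k+1}=t_k+\min\{s>0:\ d(s,x_k)\ge\Theta_k(s)\},
\end{equation}
where the threshold $\Theta_k$ is continuous and piecewise affine. Each threshold used in \eqref{eq:ET} is either positive at $0$ or starts from $0$ with a positive slope. By \eqref{eq:quad}, we then have $d(s,x_k)<\Theta_k(s)$ for small $s>0$. Consequently, if the set in \eqref{eq:ET} is nonempty, its minimum exists and Proposition~\ref{prop:update} applies to the $k$th step.

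Each step is either a \emph{monitoring} step or a \emph{waiting} step. A monitoring step is \emph{short} if $\delta_k\le\tau$ and \emph{long} otherwise. Both mechanisms use the same switching law:
\begin{center}
\emph{step $k$ is a waiting step if and only if step $k-1$ is a short monitoring step.}
\end{center}
In particular, step $0$ is a monitoring step. Switching between waiting and monitoring goes back to \cite{SeF16}. Here waiting is imposed only after a short step, and it also ends with a threshold crossing.

\subsection{Switching-based ET mechanism with prediction}

Assume that $m>0$ and put $q:=L/m\ge1$. Fix $\tau>0$ and let $\ell:=40q\tau$. At the start of a monitoring step, compute
\[
M_k:=\max_{0\le s\le2\tau}d(s,x_k).
\]
As in self-triggered control \cite{WaS22}, this uses the sampled state and a model of the plant. The thresholds are
\begin{equation}\label{eq:thr1}
\Theta_k(s)=
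\begin{cases}
M_k\,s/(2\tau)&\text{on a monitoring step},\\[2pt]
5qM_{k-1}\,(1-s/\ell)&\text{on a waiting step}.
\end{cases}
\end{equation}
If $M_k=0$ on a monitoring step, we set $t_{k+1}=t_k+2\tau$ instead of using \eqref{eq:ET}.

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:A} and~\ref{as:f} hold with $m>0$, and let
\begin{equation}\label{eq:tau}
0<\tau\le\frac{m}{50L^2\|B\|^2}.
\end{equation}
For every $x_0\in\dom(A)$, the mechanism \eqref{eq:ET}, \eqref{eq:thr1} defines an infinite schedule with
\[
t_{k+2}-t_k\ge\tau,\qquad t_{k+1}-t_k\le40q\tau\qquad\text{for all }k\ge0 .
\]
The solution of \eqref{eq:sys}, \eqref{eq:zoh} has the following properties.
\begin{enumerate}
\item[(i)] $\|\dot x(t)\|\le v(x_0)$ for almost every $t$, and $\int_0^\infty\varepsilon(t)\dd t\le202\,q^2\tau^2v(x_0)^2$.
\item[(ii)] $\displaystyle\sup_{t\ge0}\|x(t)-S(t)x_0\|\le21\,q\,\tau\,v(x_0)$.
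\item[(iii)] If $S(t)p\to0$ as $t\to\infty$ for every $p\in\dom(A)$, then $x(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v_k=v(x_k)$. Condition \eqref{eq:tau} says that $\kappa q\tau\le\frac1{50}$.

\emph{Monitoring steps.} Let step $k$ be a monitoring step and put $M=M_k$. If $M>0$, then $d(\cdot,x_k)$ takes the value $M$ somewhere in $(0,2\tau]$, while $\Theta_k\le M$ on that interval. Hence $0<\delta_k\le2\tau$. Proposition~\ref{prop:update} gives
\begin{equation}\label{eq:gain}
v_{k+1}^2-v_k^2\le-\frac M\tau+2\kappa M\le-\frac{24}{25}\,\frac M\tau,
\qquad \int_{t_k}^{t_{k+1}}\varepsilon\dd t\le\tau M .
\end{equation}
If $M=0$, the same inequalities follow from Proposition~\ref{prop:update} with $\Theta=0$, and the step is long.

\emph{Waiting steps.} Suppose now that step $k$ is short, so that $M>0$ and $\delta_k\le\tau$. We show that the waiting step $k+1$ lasts longer than $\tau$. By \eqref{eq:breg} and the definition of $M$,
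\begin{equation}\label{eq:osc}
\|F\phi(s,x_k)-Fx_k\|\le\mu:=\sqrt{2M/m},\qquad 0\le s\le2\tau .
\end{equation}
In particular, $\|Fx_{k+1}-Fx_k\|\le\mu$. The functions $\phi(\cdot,x_{k+1})$ and $\phi(\delta_k+\cdot,x_k)$ start at the same point. They solve \eqref{eq:sys} with constant forcing terms that differ by at most $L\|B\|\mu$ in norm. By dissipativity,
\[
\|\phi(s,x_{k+1})-\phi(\delta_k+s,x_k)\|\le sL\|B\|\mu .
\]
For $0\le s\le\tau$ we have $\delta_k+s\le2\tau$, so \eqref{eq:osc} yields
\begin{align*}
\|F\phi(s,x_{k+1})-Fx_{k+1}\|
&\le\kappa s\mu+\|F\phi(\delta_k+s,x_k)-Fx_k\|+\|Fx_k-Fx_{k+1}\|\\
&\le(2+\kappa\tau)\mu .
\end{align*}
Since $\kappa\tau\le\frac1{50}$ and $\tau/\ell\le\frac1{40}$, it follows from \eqref{eq:breg} that
\[
d(s,x_{k+1})\le(2+\kappa\tau)^2qM<5qM\Big(1-\frac\tau\ell\Big)\le\Theta_{k+1}(s),\qquad0\le s\le\tau .
\]
On the other hand, $\Theta_{k+1}(\ell)=0$. Hence $\tau<\delta_{k+1}\le\ell$. Proposition~\ref{prop:update} now gives
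\begin{equation}\label{eq:loss}
v_{k+2}^2-v_{k+1}^2\le\frac{10qM}{\ell}+10\kappa qM\le\frac9{20}\,\frac M\tau,
\qquad\int_{t_{k+1}}^{t_{k+2}}\varepsilon\dd t\le\frac52qM\ell=100q^2\tau M .
\end{equation}

\emph{Summation.} All steps are now known to be well defined and of length at most $\ell$. Of any two consecutive steps, at least one is longer than $\tau$. This proves the claims about the schedule.

Group each waiting step with the monitoring step that precedes it. Since $\frac{24}{25}-\frac9{20}>\frac12$, inequalities \eqref{eq:gain} and \eqref{eq:loss} give, for every $K\in\N$,
\begin{equation}\label{eq:budget}
v_K^2+\frac1{2\tau}\sum_{\substack{k<K\\ k\text{ monitoring}}}M_k\le v_0^2 .
\end{equation}
Thus $v_K\le v_0$ for all $K$, which gives the bound on $\dot x$. The integral bounds in \eqref{eq:gain} and \eqref{eq:loss}, together with \eqref{eq:budget}, give
\[
\int_0^\infty\varepsilon\dd t\le101q^2\tau\sum_{k\text{ monitoring}}M_k\le202\,q^2\tau^2v_0^2 .
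\]
This proves (i). Claim (ii) follows from \eqref{eq:comp} with $s=0$, because $404<21^2$.

For (iii) we use the argument for almost-orbits of contraction semigroups \cite{MiK82}. Fix $s\ge0$. Since $x(s)\in\dom(A)$, we have $S(t-s)x(s)\to0$. Hence \eqref{eq:comp} gives
\[
\limsup_{t\to\infty}\|x(t)\|^2\le2\int_s^\infty\varepsilon\dd t .
\]
By (i), the right-hand side tends to zero as $s\to\infty$.
\end{proof}

\begin{remark}
Claims (i) and (ii) do not require \eqref{eq:cont} to be asymptotically stable. They imply the stability estimate $\sup_t\|x(t)\|\le\|x_0\|+21q\tau v(x_0)$. Under Assumption~\ref{as:exp}, claim (i) and Corollary~\ref{cor:L2} also give $x\in L_2(\R_+,H)$. The theorem is sharp in two respects. By Theorem~\ref{thm:neg}(a), $t_{k+2}$ cannot be replaced by $t_{k+1}$. By Proposition~\ref{prop:rate}, the order $\tau v(x_0)$ in (ii) cannot be improved. The numerical constants have not been optimized.
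\end{remark}

\subsection{Switching-based ET mechanism without prediction}

Under Assumption~\ref{as:exp}, the predicted level $M_k$ can be replaced by a multiple of $\|x_k\|^2$, and $m=0$ is allowed. In this subsection the parameters are
\begin{equation}\label{eq:par}
\sigma:=\frac1{80T},\qquad\ell:=\frac{\sigma}{480\kappa^2},\qquad0<\tau\le\frac{\sigma\ell}{640\kappa}.
\end{equation}
Since $T\ge1/\kappa$, they satisfy $2\tau\le\ell\le1/\kappa$. The thresholds are
\begin{equation}\label{eq:thr2}
\Theta_k(s)=
\begin{cases}
\sigma\|x_k\|^2\min\Big\{\dfrac s\tau,\ \dfrac{1-\kappa s}{1-\kappa\tau}\Big\}&\text{on a monitoring step},\\[8pt]
10\kappa\|x_k\|^2\,(1-s/\ell)&\text{on a waiting step}.
\end{cases}
\end{equation}
If $x_k=0$, we set $t_{k+1}=\infty$, and the state then remains zero. This rule monitors $Fx(t)$ and reads $\|x_k\|$ at the updates. It depends on $A$ only through $N$ and $\xi$.

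\begin{theorem}\label{thm:causal}
Let Assumptions~\ref{as:A}, \ref{as:f} and~\ref{as:exp} hold, and choose the parameters as in \eqref{eq:par}. For every $x_0\in\dom(A)$, the mechanism \eqref{eq:ET}, \eqref{eq:thr2} defines a schedule with the two-step dwell time $\tau$. The solution of \eqref{eq:sys}, \eqref{eq:zoh} converges to zero and satisfies
\begin{equation}\label{eq:cost}
\max\Big\{\sup_{t\ge0}\|x(t)\|^2,\ \frac1T\int_0^\infty\|x(t)\|^2\dd t\Big\}\le12\|x_0\|^2+\frac{4\tau}{\kappa}\,v(x_0)^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The schedule.} Each threshold returns to zero by the time $1/\kappa$. Hence $0<\delta_k\le1/\kappa$ whenever $x_k\neq0$. Since $0\in A0$ and $\|Bf(Fx)\|\le\kappa\|x\|$, dissipativity and \eqref{eq:breg} give
\begin{equation}\label{eq:crude}
\|\phi(s,x)\|\le(1+\kappa s)\|x\|\le2\|x\|,\qquad d(s,x)\le\tfrac92\kappa\|x\|^2,\qquad0\le s\le1/\kappa .
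\end{equation}
On a waiting step, $\Theta_k\ge5\kappa\|x_k\|^2$ on $[0,\tau]$. Waiting steps therefore last longer than $\tau$, and the two-step dwell time follows.

\emph{The sampling error.} Fix $K$ with $t_K<\infty$. Let $E$, $Q$ and $W$ be the sums of $\|x_k\|^2$ over the short, long and waiting steps with $k<K$, respectively. Put
\[
P:=\sum_{k<K}\delta_k\|x_k\|^2,\qquad J:=\int_0^{t_K}\varepsilon\dd t .
\]
Then $\tau Q\le P$, and $W\le4E$ by \eqref{eq:crude}. Integrating the thresholds gives
\[
J\le\sigma P+5\kappa\ell W\le\sigma P+20\kappa\ell E .
\]
The steps with $k<K$ that start in $[jT,(j+1)T)$ have total length at most $T+1/\kappa\le2T$. Corollary~\ref{cor:L2} with $t_*=t_K$ therefore gives
\[
\sigma P\le2\sigma T\big(4\|x_0\|^2+20J\big)=\tfrac1{10}\|x_0\|^2+\tfrac12J .
\]
Combining the last two inequalities, we find
\begin{equation}\label{eq:JP}
J\le\tfrac15\|x_0\|^2+40\kappa\ell E,\qquad\sigma P\le\tfrac15\|x_0\|^2+20\kappa\ell E .
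\end{equation}

\emph{The speed.} Write $v_k=v(x_k)$. Using $\kappa\tau\le\frac12$ and $\kappa\ell\le1$ in Proposition~\ref{prop:update}, we obtain
\[
v_{k+1}^2-v_k^2\le
\begin{cases}
-(\sigma/\tau)\|x_k\|^2&\text{on a short step},\\
6\kappa\sigma\|x_k\|^2&\text{on a long step},\\
(40\kappa/\ell)\|x_k\|^2&\text{on a waiting step}.
\end{cases}
\]
We sum over $k<K$ and use \eqref{eq:JP} and \eqref{eq:par}:
\begin{align*}
\tau(v_K^2-v_0^2)&\le-\sigma E+6\kappa\sigma P+160\kappa\frac\tau\ell E\\
&\le\frac65\kappa\|x_0\|^2-\Big(\sigma-120\kappa^2\ell-160\kappa\frac\tau\ell\Big)E
\le\frac65\kappa\|x_0\|^2-\frac\sigma2E .
\end{align*}
Hence $\sigma E\le2\tau v_0^2+\frac{12}5\kappa\|x_0\|^2$. Since $40\kappa\ell=\sigma/(12\kappa)$, estimate \eqref{eq:JP} gives
\[
J\le\frac25\|x_0\|^2+\frac{\tau}{6\kappa}v_0^2 .
\]

\emph{Conclusion.} By the last inequality, the sum in \eqref{eq:L2} with $t_*=t_K$ is bounded by the right-hand side of \eqref{eq:cost}, for every $K$ with $t_K<\infty$. Either $t_K\to\infty$, or the state vanishes after the last update. In both cases the series
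\[
\sum_{j\ge0}\ \max_{t\in[jT,(j+1)T]}\|x(t)\|^2
\]
obeys the same bound. This implies \eqref{eq:cost} and $x(t)\to0$.
\end{proof}

\section{Example}

Let $\Omega\subset\R^\nu$ be a bounded connected open set. We consider the wave equation with sampled localized damping
\begin{equation}\label{eq:wave}
\begin{aligned}
&w_{tt}(t,\zeta)=\Delta w(t,\zeta)+b(\zeta)\,g\big(-b(\zeta)w_t(t_k,\zeta)\big),&&\zeta\in\Omega,\ t\in[t_k,t_{k+1}),\\
&w(t,\zeta)=0,&&\zeta\in\partial\Omega .
\end{aligned}
\end{equation}
Here $b\in L_\infty(\Omega)$ is real-valued and is nonzero almost everywhere on some nonempty open subset of $\Omega$. The function $g:\R\to\R$ is Lipschitz, with $g(0)=0$ and $0<m\le g'\le L$ almost everywhere.

Take $H=H_0^1(\Omega)\times L_2(\Omega)$ with the energy norm, $U=L_2(\Omega)$ and $x=(w,w_t)$. Define
\[
A(w_1,w_2)=(w_2,\Delta w_1),\qquad Bu=(0,bu),\qquad f(u)=g\circ u,
\]
where $\dom(A)=\{(w_1,w_2)\in H_0^1(\Omega)^2:\Delta w_1\in L_2(\Omega)\}$. The operator $A$ is skew-adjoint and has compact resolvent. The map $f$ is the gradient of $\Phi(u)=\int_\Omega\int_0^{u(\zeta)}g(s)\dd s\dd\zeta$. Thus Assumptions~\ref{as:A} and~\ref{as:f} hold, with $\|B\|=\|b\|_\infty$. The feedback $Fx=-bw_t$ is not compact.

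\begin{prop}
Let $0<\tau\le m/(50L^2\|b\|_\infty^2)$. For every initial state in $\dom(A)$, the mechanism \eqref{eq:ET}, \eqref{eq:thr1} has the two-step dwell time $\tau$, and the energy of the solution of \eqref{eq:wave} tends to zero.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $S(t)p\to0$ for all $p\in\dom(A)$. We recall the classical invariance argument \cite{DaS73}.

The trajectory $S(t)p$ is bounded and Lipschitz. It is therefore bounded in $\dom(A)$ and relatively compact in $H$. The energy identity gives $2m\int_0^\infty\|FS(t)p\|^2\dd t\le\|p\|^2$. Let $p_\infty$ be the limit of $S(s_j)p$ along a sequence $s_j\to\infty$. The forcing $Bf(FS(s_j+\cdot)p)$ tends to zero in $L_2(\R_+,H)$. Hence $S(s_j+t)p\to e^{tA}p_\infty$ locally uniformly in $t$, and $Fe^{tA}p_\infty=0$ for all $t\ge0$.

Taking time averages against $e^{-i\omega t}$ shows that $F$ annihilates the component of $p_\infty$ in each eigenspace of the complexification of $A$. Such a component has the form $(h,i\omega h)$, where $\omega\ne0$ and $-\Delta h=\omega^2h$. Thus $bh=0$, and $h$ vanishes on an open set. Since $h$ is real-analytic and $\Omega$ is connected, $h=0$. Hence $p_\infty=0$.
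\end{proof}

\begin{remark}
The admissible $\tau$ does not depend on the dimension, the domain or the size of the damping region. Suppose in addition that $\Omega$ is smooth, $g$ is linear, $b$ is continuous on $\overline\Omega$, and $\{b\ne0\}$ satisfies the geometric control condition of \cite{BLR92}. Then Assumption~\ref{as:exp} holds, and Theorem~\ref{thm:causal} provides a stabilizing rule with a two-step dwell time that does not simulate the wave equation.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBE26}
N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard, and P.~Lissy.
Observer-based event-triggered control of infinite-dimensional linear systems.
arXiv:2610.37069, 2026.

\bibitem{BLR92}
C.~Bardos, G.~Lebeau, and J.~Rauch.
Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary.
{\em SIAM Journal on Control and Optimization}, 30(5):1024--1065, 1992.

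\bibitem{BaE25}
L.~Baudouin and S.~Ervedoza.
Event triggered control and exponential stability for infinite dimensional linear systems.
arXiv:2508.06144, 2025.

\bibitem{BaC17}
H.~H. Bauschke and P.~L. Combettes.
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2nd edition, 2017.

\bibitem{Bod45}
H.~W. Bode.
{\em Network Analysis and Feedback Amplifier Design}.
Van Nostrand, 1945.

\bibitem{Bre73}
H.~Br\'ezis.
{\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem{ChT93}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
{\em SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{DaS73}
C.~M. Dafermos and M.~Slemrod.
Asymptotic behavior of nonlinear contraction semigroups.
{\em Journal of Functional Analysis}, 13:97--106, 1973.

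\bibitem{FXZ25}
X.~Fan, C.-Z. Xu, H.-C. Zhou, W.~Hu, and C.~Kou.
Event-triggered damping stabilization of Euler--Bernoulli beam equation.
{\em ESAIM: Control, Optimisation and Calculus of Variations}, 31:79, 2025.

\bibitem{Gib80}
J.~S. Gibson.
A note on stabilization of infinite dimensional linear oscillators by compact linear feedback.
{\em SIAM Journal on Control and Optimization}, 18(3):311--316, 1980.

\bibitem{HeM99}
J.~P. Hespanha and A.~S. Morse.
Stability of switched systems with average dwell-time.
In {\em Proceedings of the 38th IEEE Conference on Decision and Control}, pages 2655--2660, 1999.

\bibitem{KaM25}
R.~Katz and A.~Mironchenko.
Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems.
arXiv:2503.23884, 2025.

\bibitem{KBT22}
F.~Koudohode, L.~Baudouin, and S.~Tarbouriech.
Event-based control of a damped linear wave equation.
{\em Automatica}, 146:110627, 2022.

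\bibitem{LRT03}
H.~Logemann, R.~Rebarber, and S.~Townley.
Stability of infinite-dimensional sampled-data systems.
{\em Transactions of the American Mathematical Society}, 355(8):3301--3328, 2003.

\bibitem{MiK82}
I.~Miyadera and K.~Kobayasi.
On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces.
{\em Nonlinear Analysis}, 6(4):349--365, 1982.

\bibitem{SeF16}
A.~Selivanov and E.~Fridman.
Event-triggered $H_\infty$ control: A switching approach.
{\em IEEE Transactions on Automatic Control}, 61(10):3221--3226, 2016.

\bibitem{Tab07}
P.~Tabuada.
Event-triggered real-time scheduling of stabilizing control tasks.
{\em IEEE Transactions on Automatic Control}, 52(9):1680--1685, 2007.

\bibitem{Wak21}
M.~Wakaiki.
Strong stability of sampled-data Riesz-spectral systems.
arXiv:2007.15846, 2020.

\bibitem{Wak23}
M.~Wakaiki.
Robustness of polynomial stability with respect to sampling.
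{\em ESAIM: Control, Optimisation and Calculus of Variations}, 29:45, 2023.

\bibitem{WaS20}
M.~Wakaiki and H.~Sano.
Event-triggered control of infinite-dimensional systems.
{\em SIAM Journal on Control and Optimization}, 58(2):605--635, 2020.

\bibitem{WaS22}
M.~Wakaiki and H.~Sano.
Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations.
arXiv:1911.12916, 2019.

\end{thebibliography}

\end{document}
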